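# Stable Hierarchical Representations Can Require Exponentially Large Frobenius Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Two results support the view that deep networks avoid the curse of dimensionality by building hierarchies of features. Efficiently computable functions are sparse compositions, and sparse compositions can be learned under a bound $K$ on the product of the Frobenius norms of the layers. We ask whether the resulting features can be stable. Stability is measured by a condition number $\Gamma$, which involves only the true Lipschitz constants of the subnetworks before and after a hidden layer.

We prove that every efficiently computable 1-Lipschitz function is approximated by a sparse ReLU network of polynomial size with $\Gamma\le 7$. We then exhibit one such function of $d$ variables, up to a constant scaling, for which every accurate network, of any width and depth, satisfies $\Gamma\log^2(dK)\gtrsim d/\log^2 d$. Stable networks therefore need norm $\exp(\tilde\Omega(\sqrt d))$, while quasi-polynomial norm suffices once $\Gamma\asymp d$. For polynomial-size compositions of arbitrary Lipschitz nodes, the optimal product of depth, local dimension and condition number is $\tilde\Theta(d)$. As a consequence, accurate minimum-norm estimators of this target have an ill-conditioned layer at every sample size.

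## 1 Introduction

A sparse compositional function is computed along a directed acyclic graph (DAG) whose nodes each read a few variables. Deep networks approximate and learn such functions at rates governed by the local dimension of the nodes [2, 3]. Huang, Fiorito, Rosasco and Poggio [1] extended this theory to overparameterized networks, replacing the parameter count by the product of Frobenius norms. They argue that the theory applies broadly because efficiently computable functions are compositionally sparse [4, 5].

This argument passes over the stability of the representation. The analysis in [1] places each node in a unit Hölder ball, which controls how errors travel through the graph. The simulation of Turing machines in [5] acts on digitized inputs, and its bound on error propagation is exponential in the depth. Even for a 1-Lipschitz target, the intermediate features may be very sensitive to the input, or the output very sensitive to the features.

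Two questions follow. Does efficient computability yield a hierarchy of stable features? If it does, can a norm-constrained network use that hierarchy? The first answer is yes and the second is no. Our contributions are as follows.

- Every efficiently computable Lipschitz function has a sparse approximation of polynomial size and constant condition number (Theorem 1).
- Stability has a sharp price in depth. For an explicit target and polynomial size, the product of the number of levels, the local dimension and the condition number is at least $d$ up to logarithms, and the whole trade-off is attained (Theorem 2).
- For the same target, condition number $d^{1-\delta}$ forces Frobenius norm $\exp(\tilde\Omega(d^{\delta/2}))$, with no restriction on width or depth. The threshold $\Gamma\approx d$ is sharp (Theorem 3).
- Parameter-count constraints learn a stable representation of this target from polynomially many samples. Frobenius norm minimization never returns one that is accurate (Theorem 4).

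The lower bounds use no complexity-theoretic assumption.

Section 2 discusses related work. Section 3 gives the approximation results, and Section 4 their statistical consequences and limitations. Section 5 concludes. All proofs are in the appendices.

## 2 Related work

**Compositionality and computability.** The link between efficient computation and sparse DAGs is developed in [4, 5]. Kratsios et al. [6] also derive approximation rates from computational complexity. Theorem 1 adds uniform control of the conditioning of every layer. Spreading a map over many mild layers appears in [21] for smooth invertible maps.

**Complexity measures and stability.** The sensitivity of a network to perturbations of its hidden layers enters the generalization bounds of [7, 8]. Our condition number is a worst-case, sup-norm quantity of this kind. Known lower bounds on the norm concern worst-case Hölder functions [13] or particular depths [12]. Limitations of networks whose individual layers are 1-Lipschitz are proved in [14]. Our hypothesis is much weaker, since $\Gamma$ can be constant while the product of the layerwise constants is exponential.

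**Depth separation.** Exponential separations between depths are known for unrestricted ReLU networks [9, 10]. For efficiently computable targets with polynomial Lipschitz constant, however, lower bounds against depth four would resolve open problems in circuit complexity [11]. Conditioning is the restriction that lets us go further. It plays a role similar to monotonicity or hazard-freeness in Boolean circuits [15, 16].

**Sources of the techniques.** Our target is a continuous version of Tseitin's parity constraints [17]. Moving a violated constraint along paths of low congestion follows Göös and Pitassi [16]. The small total influence of sup-norm Lipschitz functions is used by Austin [20]. The tendency of deep norm-bounded networks to have low-dimensional layers is due to [18, 19]. The shifted grids in Appendix A go back to Kolmogorov's superposition theorem.

## 3 Approximation analysis of stable representations

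Lipschitz constants refer to sup norms unless stated otherwise. The letters $c,C$ and the symbols $\lesssim,\gtrsim,O(\cdot)$ involve only absolute constants, and a tilde hides powers of $\log d$. Functions on $[-1,1]^d$ are extended to $\mathbb R^d$ by clipping each coordinate.

### 3.1 Representations and their condition number

A *representation* with $L$ levels and local dimension $k$ starts from $F_0(x)=x$. Each node $v$ of level $\ell$ computes
$$
F_{\ell,v}(x)=\varphi_v(z_v(x)),\qquad z_v(x)=B_vF_{\ell-1}(x)+c_v .
$$
Here $B_v$ is any matrix with at most $k$ rows, and $\varphi_v$ is any 1-Lipschitz function. The output $F$ is an affine function of $F_L$. The *size* $S$ is the number of nodes.

This model contains the DAGs of [1] with Lipschitz nodes, where $B_v$ selects and rescales the parents of $v$. It also contains multi-index nodes. With $k=1$ and $\sigma(t)=\max\{t,0\}$, it contains the fully connected networks
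$$
F_\ell=\sigma(A_{\ell-1}F_{\ell-1}+b_{\ell-1}),\quad 1\le \ell\le D,\qquad F=A_DF_D .
$$
For these networks, the complexity measure of [1] is
$$
\kappa(\theta)=\|A_D\|_F\prod_{\ell<D}\sqrt{\|A_\ell\|_F^2+\|b_\ell\|_2^2+1}\ \ge\ \prod_{\ell=0}^D\|A_\ell\|_F .
$$

Let $H_\ell$ be the part of the representation after level $\ell$, so that $F=H_\ell\circ F_\ell$. Let $a_v$ be the Lipschitz constant of $z_v$ on $[-1,1]^d$.

**Definition 1 (Condition number).** Let $\Gamma_\ell$ be the least number such that, for all $\varepsilon>0$,
$$
|s_v-s'_v|\le a_v\varepsilon\ \text{ for all nodes $v$ of level }\ell
\quad\Longrightarrow\quad
|H_\ell(s)-H_\ell(s')|\le\Gamma_\ell\,\varepsilon .
$$
The condition number of the representation is $\Gamma=\max_\ell\Gamma_\ell$.

In words, each feature is perturbed by as much as an input perturbation of size $\varepsilon$ could move its argument, and $\Gamma\varepsilon$ bounds the effect on the output. Rescaling ReLU neurons does not change $\Gamma$. On the cube,
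$$
\operatorname{Lip}(F)\le\Gamma_\ell\le\max_v a_v\cdot\operatorname{Lip}(H_\ell). \tag{1}
$$
A large $\Gamma$ thus means that, at some level, the features or the rest of the network really are sensitive. It is not an artifact of multiplying layerwise bounds.

### 3.2 Stable representations of efficiently computable functions

Call a family of functions *efficiently computable* if it can be evaluated to accuracy $\eta$ at rational points in time polynomial in the input length and $1/\eta$.

**Theorem 1 (Stable compositional sparsity).** *Let $f:[-1,1]^d\to[-1,1]$ be 1-Lipschitz and efficiently computable. For every $\varepsilon\in(0,1)$ there is a ReLU network $F$ of size $\operatorname{poly}(d/\varepsilon)$, with at most eight inputs per neuron, such that*
$$
\|f-F\|_\infty\le\varepsilon,\qquad\Gamma\le7 .
$$

**Network construction.** We first build a 3-Lipschitz approximant by a possibly ill-conditioned computation. The network repeats this computation $m$ times in succession, each time adding a fraction $1/m$ of the result to an accumulator. A perturbation of one level reaches the sensitive part of only one repetition. Depth is thereby exchanged for stability, and the next results show that this exchange cannot be avoided.

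### 3.3 Lower bounds for stable representations

#### 3.3.1 The target function

Let $M=2^r$ with $r\ge1$. The de Bruijn graph has vertices $V=\{0,1\}^r$ and edges $E=\{0,1\}^{r+1}$, and each edge goes from its prefix to its suffix. Every vertex has two incoming and two outgoing edges, a loop counting as both.

An input $x=(\xi,\psi)\in\mathbb C^E\times\mathbb C^V$ consists of $d=6M$ real numbers. For unit complex numbers $(\zeta_e)$, put
$$
(\partial\zeta)_u=\prod_{e\text{ into }u}\zeta_e\prod_{e\text{ out of }u}\bar\zeta_e,
\qquad\text{so that}\qquad\prod_u(\partial\zeta)_u=1 .
$$
The data manifold and the label are
$$
\mathcal M=\{(\xi,\psi):\ |\xi_e|=1,\ \psi_u^2=(\partial\xi)_u\ \text{ for all }e,u\},\qquad y(x)=\prod_u\psi_u\in\{-1,1\}.
$$
Let $\mathcal M_\pm=\{x\in\mathcal M:y(x)=\pm1\}$. The measure $\mu_\pm$ on $\mathcal M_\pm$ draws $\xi$ uniformly, and then $\psi$ uniformly among the admissible choices. For $x\sim\frac12(\mu_++\mu_-)$, the risk is
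$$
\mathcal R(F)=\mathbb E\,(F(x)-y(x))^2 .
$$
The zero predictor has risk 1.

The label is a product of $M$ factors, but the two classes are at constant distance in the sup norm. Appendix B.2 constructs an efficiently computable, $C$-Lipschitz function $f_d:[-1,1]^d\to[-1,1]$ that equals $y$ on $\mathcal M$.

#### 3.3.2 Levels, local dimension and conditioning

**Theorem 2 (Sharp trade-off).** *Every representation with $\mathcal R(F)\le1/2$ satisfies*
$$
(k\log d+\log S)\sum_{\ell=1}^L\Gamma_\ell\ \gtrsim\ \frac d{\log^2d}.
$$
*Conversely, let $k=7\cdot2^j$ with $1\le j\le r$, and let $m\ge1$ be an integer. Then $f_d$ has an exact representation with local dimension $k$ and*
$$
L\lesssim m\log d,\qquad S\lesssim md\log d,\qquad\Gamma\lesssim1+\frac d{km}.
$$

At polynomial size, the lower bound reads $Lk\Gamma\gtrsim d/\log^3d$. The construction gives $Lk\Gamma\lesssim d\log d$ whenever $km\le d$.

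#### 3.3.3 Frobenius norm-constrained networks

**Theorem 3 (Norm of stable networks).** *Let $F$ be a ReLU network of any width and depth with $\prod_\ell\|A_\ell\|_F\le K$, where $K\ge1$. If $\mathcal R(F)\le1/2$, then*
$$
\Gamma\,\log^2(dK)\ \gtrsim\ \frac d{\log^2d}.
$$
*Conversely, for every $G\in[1,d]$, a ReLU network of polynomial width computes $f_d$ exactly with*
$$
\Gamma\lesssim G,\qquad D\lesssim\frac dG\log d,\qquad\log\kappa(\theta)\lesssim\frac dG\log^2d .
$$

**Idea of the proofs.** Changing the sign of one $\psi_u$ changes the label. We compare a point $x\in\mathcal M_-$ with its $M$ neighbors obtained in this way. With high probability, a Lipschitz feature is nearly constant across these neighbors. Averaging over them therefore commutes with each level, up to an error $\tilde O(\Gamma_\ell/d)$ in the output.

At the input, this average is within $2/M$ of $x$. At the output, it has the opposite label. The errors of the levels must add up to a constant, which gives Theorem 2. For Theorem 3 we show that only the first $O(\log(dK))$ layers need to be counted separately, because the features then have few distinguishable values.

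**Remark 1 (Explicit consequences).**

**(Nodes in unit Hölder balls)** Under Assumption 1 of [1] with smoothness $\alpha\ge1$, the nodes are 1-Lipschitz. Multiplying the output by $G$ then gives $\Gamma\le G$. Any such DAG of polynomial size that fits $f_d$ has $L\,d_{\rm in}\gtrsim d/(G\log^3d)$, where $d_{\rm in}$ is its largest local dimension. The rate exponent that [1, Theorem 3] assigns to a node of that dimension is $O(\alpha G\log^3d/d)$. For bounded $G$, the ambient dimension reappears in the exponent.

**(Depth separation)** The bounded, $C$-Lipschitz function $f_d$ has a ReLU network of polynomial size, depth $O(d\log d)$ and constant condition number. Every accurate network with $D\Gamma\le d^{1-\delta}$ has size $\exp(\tilde\Omega(d^\delta))$.

**(Norm versus parameter count)** Among networks with $\Gamma\le C$, the target needs only polynomially many parameters, but it needs Frobenius norm $\exp(\tilde\Omega(\sqrt d))$. Allowing $\Gamma\asymp d$ reduces the norm to $\exp(O(\log^2d))$.

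## 4 Statistical analysis

Let $\widehat{\mathcal R}$ be the empirical risk on $n$ independent samples from the distribution of Section 3.3.1. The labels are noiseless, so $\mathcal R$ is also the excess risk.

**Theorem 4.** *The following statements hold.*

1. *Every ReLU network with $\kappa(\theta)\le n$ and risk at most $1/2$ satisfies*
$$
\Gamma\gtrsim\frac d{\log^2d\,\log^2(dn)} .
$$
2. *Let $\hat f$ minimize $\widehat{\mathcal R}+\lambda\kappa(\theta)$ for some $\lambda>0$, or minimize $\kappa(\theta)$ among interpolating networks. The minimization is over all widths and depths, and may be inexact by a factor of two. For every $n$ and every sample, either $\mathcal R(\hat f)>1/2$ or $\Gamma\gtrsim d/\log^6d$.*
3. *There is a fully connected architecture of polynomial size with the following property. Empirical risk minimization over its networks with $\Gamma\le C$ and values in $[-1,1]$ has risk at most $\varepsilon$, with probability $1-\delta$, once $n\ge\operatorname{poly}(d/\varepsilon)\log(2/\delta)$.*

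**Scaling of the norm constraint.** The estimation bound in [1] is of order $K/\sqrt n$ at fixed depth, so it is informative only for $K\lesssim\sqrt n$. By part 1, these classes contain no accurate network with $\Gamma\le d^{1-\delta}$ until $n=\exp(\tilde\Omega(d^{\delta/2}))$.

**Comparison with parameter-count-based learning.** Norm-constrained estimators do learn the target. Theorem 3 with $G=d$ and the Rademacher bound of [18] give small risk for the clipped estimator from $\exp(O(\log^2d))$ samples. They succeed through an ill-conditioned representation. Part 2 shows that more data do not remove this preference, although part 3 shows that a stable representation is statistically within reach.

### 4.1 Discussion

**Scope.** Our lower bounds concern stable networks. We do not prove a superpolynomial lower bound on the norm of unrestricted networks. At constant accuracy, Lemmas 1 and 3 turn any Boolean circuit for a $C$-Lipschitz target into a network with $\Gamma\lesssim d$. Strong size or depth lower bounds above this threshold would therefore imply Boolean circuit lower bounds. The results are specific to sup-norm stability.

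**Remaining gaps.** Theorem 2 and the threshold in Theorem 3 are sharp up to logarithms. Below the threshold, the logarithm of the least norm lies between $\tilde\Omega(\sqrt{d/\Gamma})$ and $\tilde O(d/\Gamma)$, and we do not determine its order.

## 5 Conclusion

Efficient computability implies compositional sparsity with stable features. The stable hierarchy may need a number of levels nearly linear in the dimension, while a network of Frobenius norm $K$ has only $O(\log(dK))$ layers available for this purpose. For an explicit Lipschitz target, small norm and stable features are therefore incompatible at every width and depth.

## Appendix A. Basic constructions

An *elementary DAG* has nodes $\min\{s,t\}$, $\max\{s,t\}$ and $c+\alpha s+\beta t$ with $|\alpha|+|\beta|\le1$. All these nodes are 1-Lipschitz.

**Lemma 1 (ReLU realization).** *Suppose $F/G$ is computed by an elementary DAG with $S$ nodes and depth $T$. Then $F$ is computed by a ReLU network of depth $T$ and width $O(S+d)$, with at most eight inputs per neuron and $\Gamma\le4G$.*

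*Proof.* Make the DAG layered by inserting identity nodes. Realize an affine node with value $t$ as $\sigma(t)-\sigma(-t)$. Realize a maximum or minimum as
$$
\tfrac12\big[\sigma(s+t)-\sigma(-s-t)\pm\big(\sigma(s-t)+\sigma(t-s)\big)\big].
$$
Every neuron has $a_v\le2$, so the perturbations in Definition 1 change each DAG node of that level by at most $4\varepsilon$. The rest of the DAG is 1-Lipschitz, and the output is multiplied by $G$. ∎

**Lemma 2 (Exchanging depth for stability).** *Let a representation have $T$ levels, size $S$ and condition number $\Gamma_0$, and suppose its output $F$ is $\Lambda$-Lipschitz on $\mathbb R^d$. For every integer $m\ge1$, the function $F$ has a representation with $mT$ levels, size at most $m(S+2T(d+1))$ and*
$$
\Gamma\le2\Lambda+\Gamma_0/m .
$$
*It consists of $m$ copies of the original representation and additional ReLU nodes.*

*Proof.* Place the copies in succession. At every level of copy $j$, store the coordinates of $x$ and the accumulator $\frac{j-1}mF(x)$, each as a difference $\sigma(t)-\sigma(-t)$. The first level of the next copy reads $x$ from these nodes. It also adds $1/m$ times the affine output of copy $j$ to the accumulator. The final output is obtained by the same addition.

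Fix a level in copy $j$. Let $s$ be the values of the nodes of that copy, and let $x'$ and $t$ be the stored differences. The rest of the representation computes
$$
t+\frac1mH(s)+\frac{m-j}mF(x'),
$$
where $H$ is the corresponding part of the original representation. Under the perturbations of Definition 1, the three terms change by at most $2\Lambda\varepsilon(j-1)/m$, $\Gamma_0\varepsilon/m$ and $2\Lambda\varepsilon(m-j)/m$. ∎

**Lemma 3 (Continuous simulation of circuits).** *Let $f:[-1,1]^d\to[-1,1]$ be $\Lambda$-Lipschitz and let $1/\eta\in\mathbb N$. Suppose a Boolean circuit of fan-in two, size $S$ and depth $T$ maps each point of $(\frac\eta{d+1}\mathbb Z\cap[-1,1])^d$ to an element of $\eta\mathbb Z\cap[-1,1]$ within $\eta$ of $f$. Put $G=4(d+1)/\eta$.*

*Then there is a function $p$ with $|p-f|\le(\Lambda+1)\eta$ on $\mathbb R^d$. It is a min–max combination of $\operatorname{poly}(d/\eta)$ affine functions of the form $c$ or $c\pm Gx_i$. Moreover, $p/G$ has an elementary DAG of size $\operatorname{poly}(S,d/\eta)$ and depth $O(T+\log(2d/\eta))$.*

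*Proof.* Clip $x$ first, so that $x\in[-1,1]^d$. Consider the $d+1$ grids $\eta\mathbb Z+s\eta/(d+1)$, for $0\le s\le d$. A coordinate is at distance less than $\eta/(2(d+1))$ from at most one of them. Hence some grid is *good* for $x$, meaning that all coordinates are at least this far from it.

Fix a grid $s$. For each of its open intervals $I=(\alpha,\beta)$ that meets $[-1,1]$, put
$$
q_{i,I}(x)=G\,\sigma(\min\{x_i-\alpha,\ \beta-x_i\}).
$$
For a product $Q$ of such intervals, let $\hat f(Q)$ be the output of the circuit at a corner of $Q$ in the cube, chosen coordinatewise. It is within $(\Lambda+1)\eta$ of $f$ on $Q$.

For $0\le j\le2/\eta$, consider the statement that $x$ lies in a cell $Q$ with $\hat f(Q)+1\ge j\eta$. It is computed by an AND/OR circuit in the bits $\mathbf 1[q_{i,I}>0]$. To obtain this circuit, push all negations to the inputs, write each input bit and its negation as an OR of these bits, and require that every coordinate lies in some interval.

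Replace AND and OR by min and max, the bits by $q_{i,I}$, and the constants false and true by 0 and 2. The resulting function $B_{s,j}\ge0$ is positive exactly when the statement holds. If $s$ is good for $x$, a positive value is at least 2. Define
$$
p=-1+\max_{s,j}\min\{j\eta,\ B_{s,j}\}.
$$
Every term of the maximum is at most $1+f(x)+(\Lambda+1)\eta$. A good grid supplies a term that is at least $1+f(x)-(\Lambda+1)\eta$. The size and depth bounds follow from the construction. ∎

## Appendix B. Proofs of the approximation results

### B.1 Proof of Theorem 1

Polynomial-time algorithms have polynomial-size circuits. Apply Lemma 3 with $\eta=1/\lceil4d/\varepsilon\rceil$, so that $|p-f|\le2\eta$. We now reduce the true Lipschitz constant of $p$ by averaging.

Let $U$ be uniform on $[-\varepsilon/2,\varepsilon/2]^d$. The function $\mathbb Ef(x+U)$ is 1-Lipschitz. Each partial derivative of $\mathbb E(p-f)(x+U)$ is at most $4\eta/\varepsilon\le1/d$ in absolute value. Hence
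$$
\|\mathbb E\nabla p(x+U)\|_1\le2\qquad\text{for all }x .
$$

There are $J=\operatorname{poly}(d/\varepsilon)$ hyperplanes on which two distinct affine pieces of $p$ agree. On each cell of their arrangement, $\nabla p$ is constant and belongs to $\{0,\pm Ge_1,\dots,\pm Ge_d\}$. Set $\nabla p=0$ on the hyperplanes.

For fixed $u_1,\dots,u_N$, the sequence $(\nabla p(x+u_j))_{j\le N}$ is determined by the face containing $x$ in an arrangement of $NJ$ hyperplanes. There are at most $(2NJ+1)^d$ faces. The sets $\{u:\nabla p(x+u)=\pm Ge_i\}$ therefore have shatter coefficient $\Pi(N)\le2d(2NJ+1)^d$.

By the Vapnik–Chervonenkis inequality [22, Theorem 12.5], all their frequencies in $N$ independent copies of $U$ are within $t$ of their probabilities, except with probability $8\Pi(N)e^{-Nt^2/32}$. Take $t=1/(2dG)$ and let $N=\operatorname{poly}(d/\varepsilon)$ be a sufficiently large power of two. For some choice of the $u_j$, the function
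$$
F(x)=\frac1N\sum_{j=1}^Np(x+u_j)
$$
has $\|\nabla F\|_1\le3$ almost everywhere. It is thus 3-Lipschitz on $\mathbb R^d$, and $|F-f|\le2\eta+\varepsilon/2\le\varepsilon$.

The function $F/G$ has an elementary DAG of polynomial size. Apply Lemma 1, and then Lemma 2 with $m=4G$. This gives $\Gamma\le7$, and no neuron has more than eight inputs. ∎

### B.2 The target and the upper bounds

**Definition of $f_d$.** The *local data* at a vertex $u$ are $(\psi_u,\xi_1,\xi_2,\xi_3,\xi_4)\in\mathbb C^5$, listing first the incoming and then the outgoing edges. On $\mathcal M$ they lie in the compact set
$$
\mathcal V=\{|\xi_i|=1,\ \psi^2=\xi_1\xi_2\bar\xi_3\bar\xi_4\},
$$
which is contained in the open set $\mathcal O=\{\operatorname{Re}(\psi^2\bar\xi_1\bar\xi_2\xi_3\xi_4)>0\}$. Independently of $d$, fix a continuous piecewise linear function $\omega_0:\mathbb C^5\to[0,1]$ with rational coefficients, equal to 1 on $\mathcal V$ and compactly supported in $\mathcal O$. Let $\omega(x)$ be the minimum of $\omega_0$ over the local data of all vertices. It is $C$-Lipschitz.

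Where $\omega(x)>0$, put $\xi^*_e=\xi_e/|\xi_e|$, and let $\psi_u^*$ be the square root of $(\partial\xi^*)_u$ nearest to $\psi_u$. These are smooth functions of the local data on $\mathcal O$, and $x^*=(\xi^*,\psi^*)\in\mathcal M$. Hence $\chi(x)=y(x^*)\in\{\pm1\}$ is locally constant. On the cube define
$$
g_d=\chi\,\omega,\qquad f_d=\chi\,\sigma(2\omega-1),
$$
with value zero where $\omega=0$. Any segment joining points with opposite values of $\chi$ contains a zero of $\omega$. Both functions are therefore $C$-Lipschitz, and $f_d=y$ on $\mathcal M$.

To compute $\chi$, choose a square root $\zeta_e$ of each $\xi^*_e$. Then $\chi$ is the product of the local signs $\psi^*_u/(\partial\zeta)_u$. Thus $f_d$ is efficiently computable.

**Upper bound in Theorem 3.** For constant $\eta$, the local data at a grid point in Lemma 3 have $O(\log d)$ bits. Lookup tables, a parity and a minimum give a circuit for $g_d$ of polynomial size and depth $O(\log d)$. Lemma 3 yields $p$ with $|p-g_d|\le1/4$. Where $\omega\ge1/2$ we have $4\chi p\ge1$, and so
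$$
f_d=\max\big\{-\sigma(2\omega-1),\ \min\{4p,\ \sigma(2\omega-1)\}\big\}.
$$
A continuous piecewise linear function is a min–max combination of its affine pieces [23]. Applying this to $\omega_0$ shows that $f_d/(Cd)$ has an elementary DAG of polynomial size and depth $O(\log d)$.

Apply Lemma 1, and then Lemma 2 with $m=\lceil d/G\rceil$. We obtain $\Gamma\lesssim G$ and $D\lesssim(d/G)\log d$. The width, weights and biases are polynomially bounded, so $\log\kappa(\theta)\lesssim D\log d$. ∎

**Upper bound in Theorem 2.** Group the vertices by their first $j$ bits and the edges by their first $j+1$ bits. The quotient is the de Bruijn graph on $2^j$ vertices. Multiply the numbers $\xi^*_e$ within each edge group, and the numbers $\psi^*_u$ within each vertex group. The result $X$ lies on the manifold of the quotient graph and has the same label. Therefore
$$
f_d(x)=\sigma(2\omega(x)-1)\,f_{6\cdot2^j}(X).
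$$

At the first level, compute the local values of $\omega_0$. Also compute Lipschitz functions with values in the unit disc that agree with $\xi^*_e$ and $\psi^*_u$ on the support of $\omega_0$. Over the next $r-j$ levels, form the group products and group minima by binary trees, projecting each factor onto the disc before multiplying. A last $C$-Lipschitz node with $7\cdot2^j$ arguments evaluates the displayed formula, with its first factor clipped to $[0,1]$.

A node at height $i$ in these trees has $a_v\lesssim2^i$. Each group product contains $2^{r-j-i}$ factors of that height, all in the disc. Thus $\Gamma\lesssim2^{r-j}\lesssim d/k$. The size is $O(d)$, and Lemma 2 completes the proof. ∎

### B.3 Oscillation of Lipschitz features

Let $\tau_u$ change the sign of $\psi_u$. These maps commute, and each sends $\mu_-$ to $\mu_+$. Write $\mathbb E_u$ for the average over $u\in V$. For a map $z$ from $\mathcal M_+$ to a finite-dimensional space with seminorm $|\cdot|$, define
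$$
\operatorname{osc}_z(x)=\mathbb E_{u,u'}|z(\tau_ux)-z(\tau_{u'}x)|,\qquad x\in\mathcal M_- .
$$

**Proposition 1.** *Let $z$ be $a$-Lipschitz, and suppose its range is covered by $N$ sets of diameter at most $a/M$. For every integer $h\ge1$,*
$$
\mu_-\{\operatorname{osc}_z>a\varepsilon_h\}\le MrN3^{-h},\qquad\text{where }\ \varepsilon_h=\frac{352\,r^2h}M .
$$
*For $\mathbb R^k$ with the sup norm, one may take $N=(2M)^k$.*

*Proof.* We may assume that $a>0$ and that the covering sets are closed. The last assertion holds because each coordinate of $z$ ranges in an interval of length $2a$. The proof has four steps.

**Step 1: Two sign changes form a translation.** Give $\mathbb T=(\mathbb R/\mathbb Z)^E$ the sup metric and the uniform probability measure, written $\operatorname{vol}$. For $\zeta_e=e^{2\pi it_e}$, put
$$
\iota(t)=(\zeta^2,\partial\zeta)\in\mathcal M_+ .
$$
This map is $8\pi$-Lipschitz. Adding $1/2$ to $t_e$ leaves $\xi$ unchanged and changes the sign of $\psi$ at both ends of $e$.

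For $u,u'\in V$, the $r$ windows of length $r+1$ in the concatenation $uu'$ form a walk from $u$ to $u'$. Let $P=P(u,u')\in\mathbb Z^E$ count its edges. Each window is uniform on $E$ when $u,u'$ are uniform. Hence
$$
\iota(t+P/2)=\tau_u\tau_{u'}\iota(t),\qquad\mathbb E_{u,u'}P_e=\frac r{2M}.
$$
Since $\zeta^2$ is uniform, the first identity also shows that $\iota$ sends $\operatorname{vol}$ to $\mu_+$.

Let $w\ge0$ be $\Lambda$-Lipschitz on $\mathbb T$. Almost everywhere, $\|\nabla w\|_1\le\Lambda\mathbf 1[w>0]$. Therefore
$$
\mathbb E_{u,u'}\int|w(t+P/2)-w(t)|\,dt\le\frac r{4M}\int\|\nabla w\|_1\le\frac{r\Lambda}{4M}\operatorname{vol}\{w>0\}. \tag{2}
$$

**Step 2: Sets of sensitive points expand.** The map $Z=z\circ\iota/(8\pi a)$ is 1-Lipschitz. Let $J_s(t)$ be the fraction of pairs $(u,u')$ with $|Z(t+P/2)-Z(t)|>s$.

Fix $s\ge1/M$ and put $\rho=6rh/(Ms)$. Fix one of the $N$ covering sets. Let $A$ consist of the points $t$ such that $J_s(t)>\rho$ and $z(\iota(t))$ lies in that set. Then $Z(A)$ has diameter at most $s/4$. Assuming that $A$ is nonempty, define
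$$
\eta=\frac s{4(h+1)},\qquad A_j=\{t:\operatorname{dist}(t,A)<j\eta\},\quad1\le j\le h+1 .
$$

Take $t\in A_{h+1}$, and choose $t_0\in A$ at distance less than $s/4$ from it. For more than a fraction $\rho$ of the pairs, $|Z(t+P/2)-Z(t_0)|>3s/4$. On the other hand, every $t'\in A_{h+1}$ satisfies $|Z(t')-Z(t_0)|<s/2$. For these pairs, $t+P/2\notin A_{h+1}$.

For $j\le h$, apply (2) to
$$
w=\min\{1,\ \sigma(j+1-\operatorname{dist}(\cdot,A)/\eta)\}.
$$
This function is $1/\eta$-Lipschitz, equals 1 on $A_j$ and vanishes outside $A_{j+1}$. We obtain
$$
\rho\operatorname{vol}(A_j)\le\frac{r(h+1)}{Ms}\operatorname{vol}(A_{j+1})\le\frac\rho3\operatorname{vol}(A_{j+1}).
$$
Iterating gives $\operatorname{vol}(A)\le3^{-h}$. Summing over the covering sets,
$$
\operatorname{vol}\{J_s>6rh/(Ms)\}\le N3^{-h}. \tag{3}
$$

**Step 3: Summing over scales.** Apply (3) with $s=2^{-i}$ for $1\le i\le r$. The values of $Z$ differ by at most $1/2$. Outside a set of volume $rN3^{-h}$,
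$$
\mathbb E_{u,u'}|Z(t+P/2)-Z(t)|=\int_0^{1/2}J_s(t)\,ds\le\frac1M+\sum_{i=1}^r2^{-i}J_{2^{-i}}(t)\le\frac{7r^2h}M .
$$
Define $\Delta(x')=\mathbb E_{u,u'}|z(\tau_u\tau_{u'}x')-z(x')|$ on $\mathcal M_+$. We have shown that $\Delta\le56\pi ar^2h/M$ outside a set of $\mu_+$-measure $rN3^{-h}$.

**Step 4: Passing to the other class.** Let $x\in\mathcal M_-$. Compare both $z(\tau_ux)$ and $z(\tau_{u'}x)$ with $z(\tau_u\tau_{u'}\tau_{u''}x)$, and average over the three vertices. This gives
$$
\operatorname{osc}_z(x)\le2\,\mathbb E_u\Delta(\tau_ux).
$$
Each $\tau_ux$ has law $\mu_+$. A union bound over $u$, with $112\pi<352$, finishes the proof. ∎

### B.4 Proof of the lower bound in Theorem 2

For $x\in\mathcal M_-$, put $\bar F_\ell(x)=\mathbb E_uF_\ell(\tau_ux)$ and $\bar F(x)=\mathbb E_uF(\tau_ux)$. By Jensen's inequality,
$$
\mathcal R(F)\ge\tfrac12\,\mathbb E_{\mu_-}\big[(\bar F-1)^2+(F+1)^2\big]\ge\tfrac14\,\mathbb E_{\mu_-}(2-\bar F+F)^2 .
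$$
Since $0.9\cdot(3/2)^2/4>1/2$, it follows that
$$
\mathcal R(F)\le\tfrac12\quad\Longrightarrow\quad\mu_-\{|\bar F-F|\le\tfrac12\}<0.9 . \tag{4}
$$
We have $|\bar F-F|\le2\operatorname{Lip}(F)$, so (1) and (4) also give $\Gamma\ge1/4$.

**(Error propagation).** On the values of level $\ell$, define the seminorm
$$
|w|_\ell=\sup_{s,\ t>0}\frac{|H_\ell(s+tw)-H_\ell(s)|}t .
$$
Then $|H_\ell(s)-H_\ell(s')|\le|s-s'|_\ell$. Moreover, $|w|_\ell\le\Gamma_\ell\varepsilon$ whenever $|w_v|\le a_v\varepsilon$ for all $v$.

Let $e_\ell(x)$ be the difference between $\bar F_\ell(x)$ and the result of applying level $\ell$ to $\bar F_{\ell-1}(x)$. Averaging commutes with affine maps, and $\varphi_v$ is 1-Lipschitz. Hence
$$
|e_{\ell,v}(x)|=\Big|\mathbb E_u\varphi_v(z_v(\tau_ux))-\varphi_v\big(\mathbb E_{u'}z_v(\tau_{u'}x)\big)\Big|\le\operatorname{osc}_{z_v}(x). \tag{5}
$$
The point $\bar F_0(x)$ lies in the cube, within $2/M$ of $x$. Telescoping over the first $j$ levels and using (1), we get
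$$
|H_j(\bar F_j(x))-F(x)|\le\frac{2\Gamma_1}M+\sum_{\ell\le j}|e_\ell(x)|_\ell . \tag{6}
$$
For $j=L$, the map $H_L$ is affine, so $H_L(\bar F_L)=\bar F$.

**(Choice of $h$).** Choose $h\lesssim k\log d+\log S$ such that $SMr(2M)^k3^{-h}\le0.1$. By Proposition 1 and (5), with probability at least $0.9$ we have $|e_{\ell,v}|\le a_v\varepsilon_h$ at all nodes. On this event, (6) gives
$$
|\bar F-F|\le2\varepsilon_h\sum_\ell\Gamma_\ell .
$$
By (4), the right side exceeds $1/2$. Since $\varepsilon_h\lesssim h\log^2d/d$, the claim follows. ∎

### B.5 Proof of the lower bound in Theorem 3

Put $P_\ell=\prod_{i<\ell}\|A_i\|_F$ and $Q_\ell=\prod_{i\ge\ell}\|A_i\|_F$, so that $P_\ell Q_\ell\le K$. The map $F_\ell$ is $P_\ell$-Lipschitz for Euclidean norms, and $|w|_\ell\le Q_\ell\|w\|_2$. Set
$$
j=\min\big\{D,\ \lceil\log_2(2M\sqrt d\,K)\rceil\big\}.
$$

**Step 1: Removing the width.** Let $\delta=2M^2r3^{-h}$. By Proposition 1 with $k=1$ and by (5), each neuron satisfies $|e_{\ell,v}|\le a_v\varepsilon_h$ except with probability $\delta$. Let $e'_\ell$ keep the coordinates of $e_\ell$ that violate this bound, and be zero elsewhere.

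Since $\|\tau_ux-\tau_{u'}x\|_2<3$, inequality (5) also gives $|e_{\ell,v}|\le3P_{\ell-1}\|A_{\ell-1,v}\|_2$, where $A_{\ell-1,v}$ is row $v$ of $A_{\ell-1}$. Summing over the neurons,
$$
\mathbb E\|e'_\ell\|_2^2\le9\delta P_{\ell-1}^2\|A_{\ell-1}\|_F^2=9\delta P_\ell^2 .
$$
Consequently,
$$
\sum_{\ell\le j}|e_\ell|_\ell\le j\,\Gamma\varepsilon_h+R,\qquad R=\sum_{\ell\le j}Q_\ell\|e'_\ell\|_2,\qquad\mathbb ER\le3jK\sqrt\delta . \tag{7}
$$

**Step 2: Removing the depth.** A matrix with Frobenius norm $\beta$ has at most 16 singular values larger than $\beta/4$. A unit ball of dimension 16 is covered by $9^{16}$ balls of radius $1/4$. The matrix therefore maps a Euclidean ball of radius $t$ into $9^{16}$ balls of radius $\beta t/2$. Adding a bias and applying $\sigma$ maps each ball into a ball of the same radius.

By induction, $F_j([-1,1]^d)$ is covered by $9^{16j}$ Euclidean balls of radius $2^{-j}\sqrt d\,P_j$. If $j<D$, their diameter in the seminorm $|\cdot|_j$ is at most $2^{1-j}\sqrt d\,K\le1/M$.

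By Definition 1, $F_j$ is $\Gamma$-Lipschitz from the cube into this seminorm. Apply Proposition 1 to the entire layer $z=F_j$, with $a=\Gamma+1$. Except with probability $Mr\,9^{16j}3^{-h}$,
$$
|\bar F(x)-H_j(\bar F_j(x))|\le\mathbb E_u|F_j(\tau_ux)-\bar F_j(x)|_j\le\operatorname{osc}_{F_j}(x)\le(\Gamma+1)\varepsilon_h . \tag{8}
$$
If $j=D$, the left side of (8) is zero.

**Step 3: Combining the bounds.** We have $j\lesssim\log(dK)$. Choose $h\lesssim\log(dK)$ such that
$$
3jK\sqrt\delta\le\frac1{200},\qquad Mr\,9^{16j}3^{-h}\le\frac1{20}.
$$
By Markov's inequality, $R\le0.1$ except with probability $1/20$. Combining (6), (7) and (8), with probability at least $0.9$,
$$
|\bar F-F|\le(j+2)(\Gamma+1)\varepsilon_h+0.1 .
$$
By (4), $(j+2)(\Gamma+1)\varepsilon_h>0.4$. Since $\Gamma\ge1/4$, we conclude that $\Gamma\log^2(dK)\gtrsim d/\log^2d$. ∎

## Appendix C. Proof of the statistical result

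*Proof of Theorem 4.* Part 1 is Theorem 3 with $K=n$.

For part 2, Theorem 3 with $G=d$ gives a network that interpolates every sample and has norm $\kappa(\theta)\le K_0=\exp(O(\log^2d))$. Comparing objective values shows that $\hat f$ has norm at most $2K_0$, in both the penalized and the interpolating case. If its risk is at most $1/2$, Theorem 3 gives $\Gamma\log^4d\gtrsim d/\log^2d$.

For part 3, take the architecture from Theorem 3 with $G=1$. The class in the statement contains $f_d$, which has risk zero. ReLU networks with $W$ parameters and depth $D$ have pseudo-dimension $O(WD\log W)$ [24], which here is polynomial in $d$. For a class with values in $[-1,1]$ and pseudo-dimension $q$, empirical and population squared risks agree uniformly within $\varepsilon/2$, with probability $1-\delta$, once
$$
n\ge C\varepsilon^{-2}\big(q\log(2/\varepsilon)+\log(2/\delta)\big)
$$
(see [25, Chapter 19]). The empirical risk minimizer then has risk at most $\varepsilon$. ∎
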